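# On the Associative Capacity of Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

How many threshold units does a feedforward net need to recognize $N$ patterns of $d$ bits when a constant fraction of the input bits may be wrong? The classical designs use a number of units proportional to $N$. It is shown here that two hidden layers with $O(\sqrt{Nd})$ units suffice for any dichotomy of $N=d^a$ random patterns, for each fixed $a>1$. The net corrects every set of at most $\delta d$ errors, for any fixed $\delta<1/4$. Its first layer consists of random feature detectors, and only its middle weights depend on the data. These are set by a Hebbian rule and are integers of bounded mean square. With five hidden layers, arbitrary $e$-bit items are recalled exactly using $O(\sqrt{N(d+e)})$ units. Counting shows that these sizes are optimal up to a constant for such weights, at any depth. The bound $N^{1/2+o(1)}\sqrt{d+e}$ holds for all patterns with vanishing overlaps, and for arbitrary codes of linear minimum distance when a vanishing fraction of errors is to be corrected. Finally, Baum's conjecture that $O(\sqrt N)$ threshold units can put any $N$ binary vectors in "weakened general position" is disproved. The correct number is $N^{2/3+o(1)}$.

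## 1. INTRODUCTION

An associative memory, shown a damaged copy of a pattern, returns the item stored under that pattern. The net of Hopfield (1982) holds a number of random patterns at most proportional to its number of units. The same is true of the sparse distributed memory (Kanerva, 1988; Chou, 1989) and of the feedforward memory with one "grandmother cell" per pattern (Baum *et al.*, 1988). Memories with higher order interactions hold many more patterns than they have visible units (Baldi and Venkatesh, 1987; Krotov and Hopfield, 2016), but their standard realization by ordinary synapses again uses one hidden unit per pattern (Krotov and Hopfield, 2021). Yet $n$ units can have order $n^2$ synapses, which in principle is room for $n^2/d$ patterns of $d$ bits.

Baum (1988) asked whether a perceptron with two hidden layers can make use of this quadratic supply of weights, and hoped that only its middle weights would need adjusting. He confined the question to exact inputs. About associative storage he was pessimistic, and reported that he could not carry out an earlier proposal to raise the capacity with random feature detectors. The present paper shows that the quadratic capacity is attainable even for associative storage, with two hidden layers and with random detectors of a suitable kind.

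The nets considered are layered. There are $d$ inputs and $e$ outputs. Every unit other than an input applies $\theta$ to an affine function of the preceding layer, where $\theta(t)=1$ for $t\ge0$ and $\theta(t)=-1$ otherwise. A net is called *light* if its weights are integers and the mean square of the weights between any two consecutive layers, zeros included, is at most 4. A light net is described by a bounded number of bits per synapse.

We are given patterns $S=\{s_1,\dots,s_N\}\subset\{\pm1\}^d$ and a function $F:S\to\{\pm1\}^e$. The *overlap* of two vectors is $m(x,x')=x\cdot x'/d$. The *$\alpha$-basin* of $s_\nu$ is the set of $x\in\{\pm1\}^d$ such that

$$m(x,s_\nu)\ge |m(x,s_\mu)|+\alpha\qquad\text{for all }\mu\ne\nu .$$

The net should return $F(s_\nu)$ on the whole of this set. If distinct patterns have overlaps at most $\beta$ in absolute value, the basin contains the Hamming ball of radius $(1-\alpha-\beta)d/4$. For patterns about $d/2$ apart, the limit of unique decoding is $d/4$. If $\beta\to0$ and $\log N=o(d)$, the basin also contains, with probability tending to one, the result of flipping each bit independently with any fixed probability below $(1-\alpha)/2$.

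Several earlier constructions go beyond one pattern per unit. Vershynin (2020) and Rajput *et al.* (2021) memorize $N$ well separated points with roughly $\sqrt N$ threshold units, but give no guarantee against a constant fraction of errors. The net of Willshaw *et al.* (1969) has nearly quadratic capacity for very sparse patterns. Hillar and Tran (2014), Chaudhuri and Fiete (2017), and Kafraj *et al.* (2026) obtain far more stable states, but these states cannot be chosen freely.

The closest result known to me is that of Kozachkov *et al.* (2025). They store order $d^3$ patterns in a feedback system of order $d^2$ analog elements with multiplicative interactions, which is the scaling sought here at one value of $N$. Hoover *et al.* (2024) approximate higher order memories by a single layer of random features. I also borrow two ideas from algorithms for finding correlated vectors. Valiant (2015) amplifies gaps between overlaps by taking random products of coordinates, and Karppa *et al.* (2018) sample such products as all pairs from two short lists. What is added here is an error bound for this sampling that holds at all inputs at once, and a way to read the resulting bilinear form with a single layer of threshold units. Neither step loses a logarithm.

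Section 2 gives the two-hidden-layer construction. Section 3 derives the main result, Theorem 2, and a version for arbitrary codes. Section 4 gives matching lower bounds. Section 5 settles the conjecture through which Baum had hoped to reach $O(\sqrt N)$ units.

The letters $c$ and $C$ denote positive constants which may change from line to line and depend only on parameters declared fixed. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2. IMPLEMENTING SUMS OF OVERLAPS

Let $k$ be a positive integer. This section shows how to compute the sign of

$$g(x)=\sum_{\mu=1}^N y_\mu\, m(x,s_\mu)^{2k},\qquad |y_\mu|\le1, \tag{1}$$

wherever $|g(x)|$ is not too small. The only assumption on the patterns is that the $N\times N$ matrix $\Gamma_{\mu\nu}=m(s_\mu,s_\nu)^k$ satisfies

$$\|\Gamma\|\le2. \tag{2}$$

A *random feature* is the product $\chi(x)=x_{i_1}\cdots x_{i_k}$ of $k$ coordinates chosen independently and uniformly. Thus $E\chi(x)\chi(x')=m(x,x')^k$. Write $\chi(S)$ for the vector with entries $\chi(s_\mu)$, and $\kappa(x)$ for the vector with entries $m(x,s_\mu)^k$. Then

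$$E\,\chi(S)\chi(S)^T=\Gamma,\qquad E\,\chi(x)\chi(S)=\kappa(x).$$

By Cauchy–Schwarz, $(a\cdot\kappa(x))^2\le a^T\Gamma a$ for every $a$. Hence $\|\kappa(x)\|\le\sqrt2$.

Take $2D$ independent random features $\phi_1,\dots,\phi_D,\psi_1,\dots,\psi_D$, and collect their values in vectors $\phi(x),\psi(x)\in\{\pm1\}^D$. Let $\Phi$ and $\Psi$ be the $D\times N$ matrices with rows $\phi_i(S)$ and $\psi_j(S)$. Put

$$Y=\operatorname{diag}(y),\qquad A=\Phi Y\Psi^T,\qquad q(x)=D^{-2}\phi(x)^TA\psi(x).$$

Then $Eq(x)=g(x)$. The first lemma says that the $D^2$ products $\phi_i\psi_j$ achieve the accuracy one would expect from $D^2$ independent samples. All maxima are over $x\in\{\pm1\}^d$.

LEMMA 1. *Fix $\varepsilon>0$. If (2) holds and $\sqrt{Nd}\le D\le N^{1-\varepsilon}$, then*

$$E\|A\|_F+E\max_x\|A\psi(x)\|\le CD\sqrt N,\qquad E\max_x|q(x)-g(x)|\le C\frac{\sqrt{Nd}}{D}.$$

*Proof.* Two standard inequalities are used. The first is the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $N\times N$ matrices each have norm at most $R$, and their sum has expectation of norm at most $\mu$. Then the sum has norm at least $u$ with probability at most $N(3\mu/u)^{u/R}$.

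Apply this to $\Phi^T\Phi$ with $R=N$ and $\mu=2D$. For $t\ge\max(12,1/\varepsilon)$,

$$P(\|\Phi\|^2\ge tN)\le N\left(\frac{6D}{tN}\right)^t\le2^{-t}.$$

The same holds for $\Psi$. Since $\|A\|\le\|\Phi\|\|\Psi\|$ and the two matrices are independent,

$$E\|\Phi\|=E\|\Psi\|\le C\sqrt N,\qquad E\|A\|\le CN. \tag{3}$$

Also

$$E\|A\|_F^2=D^2\sum_{\mu,\nu}y_\mu y_\nu\Gamma_{\mu\nu}^2\le D^2\operatorname{tr}\Gamma^2\le2ND^2. \tag{4}$$

The second inequality concerns a matrix $M$ and a vector $\xi$ of independent random signs. It states that $\|M\xi\|$ exceeds $\|M\|_F+t$ with probability at most $2\exp(-ct^2/\|M\|^2)$ (Rudelson and Vershynin, 2013, Theorem 2.1).

Let $X_1,\dots,X_D$ be independent random functions from the hypercube to a Euclidean space, and let $M_x$ be the matrix with columns $X_j(x)$. Symmetrization, followed by this inequality and a union bound over the $2^d$ inputs, gives

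$$E\max_x\Big\|\sum_j\big(X_j(x)-EX_j(x)\big)\Big\|\le2E\max_x\|M_x\xi\|\le C\,E\Big(\max_x\|M_x\|_F+\sqrt d\,\max_x\|M_x\|\Big). \tag{5}$$

We apply (5) three times.

First hold the $\phi_i$ fixed and take $X_j(x)=\psi_j(x)\,\Phi Y\psi_j(S)$. The sum is $A\psi(x)$. Its mean is $D\Phi Y\kappa(x)$, which has norm at most $\sqrt2D\|\Phi\|$. The matrix $M_x$ is $A$ with the signs of some columns changed. Therefore (3), (4), and (5) give

$$E\max_x\|A\psi(x)\|\le C(D\sqrt N+\sqrt d\,N)\le CD\sqrt N. \tag{6}$$

Together with (4), this proves the first assertion.

Next hold the $\psi_j$ fixed and take the scalars $X_i(x)=\phi_i(x)(A\psi(x))_i$. The $i$th of these depends only on $\phi_i$. Their sum is $D^2q(x)$, with mean $D^2\bar q(x)$, where

$$\bar q(x)=D^{-1}\psi(x)^T\Psi Y\kappa(x).$$

Here $M_x$ is a single row of length $\|A\psi(x)\|$. So (5) and (6) give $E\max|q-\bar q|\le C\sqrt{Nd}/D$.

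Finally take $X_j(x)=\psi_j(x)(\Psi Y\kappa(x))_j$. The sum is $D\bar q(x)$, with mean $D\kappa(x)^TY\kappa(x)=Dg(x)$. Now $M_x$ is a row of length at most $\sqrt2\|\Psi\|$, so (3) and (5) give $E\max|\bar q-g|\le C\sqrt{Nd}/D$. Q.E.D.

It remains to find the sign of the bilinear form $q$ with units that can only threshold linear forms. The device is to make a difference of variances proportional to $q$. A unit with a positive threshold fires more often when its centered Gaussian input has larger variance.

LEMMA 2. *Let $B$ be a $D\times D$ matrix with $\|B\|_F\le\sqrt D/2$. There are random vectors $w^+,w^-\in\mathbb Z^{2D}$ with $E\|w^\pm\|^2\le2D$ and the following property. If $u,v\in\{\pm1\}^D$ and $\|Bv\|\le\sqrt D/2$, then the probabilities $p_\pm=P(w^\pm\cdot(u,v)\ge\sqrt D)$ satisfy*

$$\theta(u^TBv)\,(p_+-p_-)\ge c\,\frac{|u^TBv|}{D}-\frac C{\sqrt D}.$$

*Proof.* Let $z$ be a standard Gaussian vector in $\mathbb R^D$. Obtain $w^\pm$ by rounding the coordinates of $(z,\pm B^Tz)$ independently, as follows. A number $n+f$, with $n$ an integer and $|f|\le1/2$, becomes $n-1$, $n$, or $n+1$ with probabilities

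$$\tfrac12(f-\tfrac12)^2,\qquad \tfrac34-f^2,\qquad \tfrac12(f+\tfrac12)^2.$$

This is rounding with triangular dither (Gray and Stockham, 1993). Whatever $f$ is, the error has mean 0, variance $1/4$, and magnitude at most $3/2$. In particular,

$$E\|w^\pm\|^2=D+\|B\|_F^2+D/2\le2D.$$

The input $w^\pm\cdot(u,v)$ equals $z\cdot(u\pm Bv)$ plus a signed sum of $2D$ rounding errors. Given $z$, the Berry–Esseen theorem allows this sum to be replaced by a Gaussian of variance $D/2$, changing any tail probability by at most $C/\sqrt D$. Averaging over $z$ gives

$$|p_\pm-H(V_\pm)|\le C/\sqrt D,\qquad V_\pm=\tfrac12+\|u\pm Bv\|^2/D,$$

where $H(V)$ is the probability that a centered Gaussian of variance $V$ exceeds 1. Both $V_\pm$ lie in $[3/4,11/4]$, and on this interval $H'\ge c$. The lemma follows because $V_+-V_-=4u^TBv/D$. Q.E.D.

THEOREM 1. *Fix $\varepsilon,\eta\in(0,1)$. There is a constant $C_0\ge1$ for which the following holds. Assume (2), let $0<\gamma\le1$, and let $D$ be an integer with*

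$$C_0\gamma^{-1}\sqrt{N(d+e)}\le D\le N^{1-\varepsilon}.$$

*Let $g_1,\dots,g_e$ be sums of the form (1). Then there is a light net with two hidden layers, of $2kD$ and at most $4D$ units, with the following property. At every $x\in\{\pm1\}^d$, fewer than $\eta e$ indices $l$ have both $|g_l(x)|\ge\gamma$ and an $l$th output different from $\theta(g_l(x))$.*

*Proof.* Choose the $2D$ features as above. Each is the product of a set $I$ of at most $k$ distinct coordinates, since repeated coordinates cancel in pairs. Let $n(x)$ count the negative coordinates in $I$. For $1\le t\le k$, the function $v_t=\theta(n(x)-t)$ is a threshold unit with weights 0 and $-1$, and

$$\prod_{i\in I}x_i=1+\sum_{t=1}^k(-1)^t(v_t+1). \tag{7}$$

These $2kD$ units form the first hidden layer. By (7), a unit of the second layer can threshold any linear combination of the features. Each coefficient appears, up to sign, on $k$ of its connections.

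Let $A_l$ and $q_l$ correspond to $g_l$, and put

$$Z_l=\frac{\|A_l\|_F+\max_x\|A_l\psi(x)\|}{D\sqrt N}+\frac{D}{\sqrt{Nd}}\max_x|q_l(x)-g_l(x)|.$$

Lemma 1 bounds $EZ_l$ by a constant $C_1$. With probability at least $3/4$, the average of the $Z_l$ is at most $4C_1$. Fix features for which this holds.

Set $K=8C_1/\eta$, and call $l$ *good* if $Z_l\le K$. Fewer than $\eta e/2$ indices are not good. Define

$$B_l=\frac{A_l}{2K\sqrt{ND}},$$

and replace it by zero if its Frobenius norm exceeds $\sqrt D/2$. This replacement never occurs for a good index.

Let $M=\lceil D/e\rceil$. For each $l$, use Lemma 2 with $B=B_l$ to draw $M$ copies of $w^+$ and $M$ copies of $w^-$, all independently. Each vector $w$ defines a second layer unit

$$\theta\big(w\cdot(\phi(x),\psi(x))-\sqrt D\big).$$

Output $l$ has threshold zero, weight $+1$ from its $w^+$ units, and weight $-1$ from its $w^-$ units. The hypotheses imply $e\le D^2/N\le D$, so the second layer has $2Me\le4D$ units.

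Suppose that $l$ is good and $|g_l(x)|\ge\gamma$. If $C_0\ge2K$, then $|q_l(x)-g_l(x)|\le\gamma/2$. Moreover $\|B_l\psi(x)\|\le\sqrt D/2$, and

$$\frac{\phi(x)^TB_l\psi(x)}{D}=\frac{q_l(x)}{2K}\sqrt{\frac DN}.$$

Since $\gamma\sqrt{D/N}\ge C_0/\sqrt D$, the main term in Lemma 2 is at least twice the error term when $C_0$ is large. Thus $p_+-p_-$ has the sign of $g_l(x)$ and magnitude at least $b=c\gamma\sqrt{D/N}$, with $c$ independent of $C_0$. By Hoeffding's inequality, output $l$ is wrong at $x$ with probability at most $\exp(-Mb^2)$.

These events are independent for different $l$. The probability that at least $\eta e/2$ of them occur at some $x$ is therefore at most

$$2^{d+e}\exp(-\eta eMb^2/2)\le2^{d+e}\exp\big(-\eta c^2C_0^2(d+e)/2\big).$$

This is below $1/4$ for large $C_0$. Adding the indices that are not good leaves fewer than $\eta e$ errors.

By Lemma 2 and (7), the mean square of the weights entering the second layer has expectation at most 1. It exceeds 4 with probability at most $1/4$. All other weights are 0 or $\pm1$, so the required net exists. Q.E.D.

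The proof is a polynomial time randomized storage algorithm with success probability at least $3/8$. Before rounding, the coefficient of $\psi_j$ in a second layer unit is proportional to

$$\pm\sum_\mu y_\mu\,\big(z\cdot\phi(s_\mu)\big)\,\psi_j(s_\mu).$$

This is a Hebbian rule. Each pattern contributes once, by the product of its target, the drive the unit receives through fixed random synapses, and the presynaptic feature. The weights into the first layer and into the outputs do not depend on the data.

## 3. ASSOCIATIVE STORAGE OF GENERAL FUNCTIONS

Nearly orthogonal patterns are treated first. They need not be random.

THEOREM 2. *Fix $\alpha,\varepsilon,\eta\in(0,1)$. There are constants $\beta_0>0$ and $C$ for which the following holds. Let $N\ge(d+e)^{1+\varepsilon}$, and suppose that $|m(s_\mu,s_\nu)|\le\beta$ for $\mu\ne\nu$, where $0<\beta\le\beta_0$. Put*

$$h=\frac{\log N}{\log(1/\beta)},\qquad G=C^{1+h}\sqrt{N(d+e)}.$$

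*For every $F:S\to\{\pm1\}^e$ there are light nets of the following two kinds, each with at most $G$ hidden units.*

(a) *A two-hidden-layer net whose output differs from $F(s_\nu)$ in fewer than $\eta e$ places, throughout the $\alpha$-basin of each $s_\nu$. For a dichotomy this net makes no errors.*

(b) *A five-hidden-layer net whose output equals $F(s_\nu)$ throughout the $\alpha$-basin of each $s_\nu$.*

*Proof.* We may assume that $N$ is large. Bounded $N$ leaves finitely many problems, each solvable with weights 0 and $\pm1$ by a disjunctive normal form followed by copying layers.

(a) Choose an integer $k_0\ge1$ with $(1-\alpha)^{2k_0-2}\le\alpha^2/8$, and let $k=\max(k_0,\lceil2h\rceil)$. Then $N\beta^{k/2}\le1$. The off-diagonal entries in each row of $\Gamma$ have absolute sum at most 1, so (2) holds.

Let $x$ lie in the basin of $s_\nu$, and write $m_\mu=m(x,s_\mu)$. Then $m_\nu\ge\alpha$, and $|m_\mu|\le(1-\alpha)m_\nu$ for $\mu\ne\nu$. Let $J=\{\mu:m_\mu^2\ge2\beta\}$. The unit vectors $s_\mu/\sqrt d$, for $\mu\in J$, have a Gram matrix of norm at most $1+\beta|J|$. Hence

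$$2\beta|J|\le\sum_{\mu\in J}m_\mu^2\le1+\beta|J|.$$

It follows that $\beta|J|\le1$, and that the middle sum is at most 2. Treating the indices inside and outside $J$ separately gives

$$\sum_{\mu\ne\nu}m_\mu^{2k}\le2\big((1-\alpha)m_\nu\big)^{2k-2}+N(2\beta)^k\le m_\nu^{2k}\left(\frac14+N\Big(\frac{2\beta}{\alpha^2}\Big)^k\right).$$

If $\beta_0\le\alpha^4/64$, then $2\beta/\alpha^2\le\sqrt\beta/4$, and the right side is at most $m_\nu^{2k}/2$.

Let $g_l$ be the sum (1) with $y_\mu=F_l(s_\mu)$. We have shown that

$$F_l(s_\nu)\,g_l(x)\ge\gamma:=\alpha^{2k}/2$$

throughout the basin of $s_\nu$.

Apply Theorem 1, with $\varepsilon/12$ in place of $\varepsilon$ and $D=\lceil C_0\gamma^{-1}\sqrt{N(d+e)}\rceil$. To check the upper bound on $D$, note that $\sqrt{N(d+e)}\le N^{1-\varepsilon/4}$. Also $\gamma^{-1}\le C\alpha^{-4h}\le CN^{\varepsilon/12}$ when $\beta_0$ is small. So $D\le N^{1-\varepsilon/12}$ for large $N$. The number of hidden units is at most $(2k+4)D\le G$.

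(b) The plan is to recall an error correcting address and then look the item up. Give the patterns distinct addresses $(a,b)$, where

$$1\le a\le P=\lceil\sqrt{Ne}\rceil,\qquad 1\le b\le Q=\lceil\sqrt{N/e}\rceil.$$

A greedy choice provides $N$ binary words of some length $\ell=O(\log N)$, any two differing in at least $\ell/4$ places. Store under the pattern with address $(a,b)$ the $a$th word followed by the $b$th, using part (a) with $\eta=1/16$. Because $\ell=O(d)$, part (a) applies with $\varepsilon/2$. Its $2\ell$ outputs form the third hidden layer, and fewer than $\ell/8$ of them are wrong.

The fourth layer has $P$ row units and $Q$ column units. Row unit $a$ tests whether the first $\ell$ bits differ from the $a$th word in fewer than $\ell/8$ places. The column units do the same for the last $\ell$ bits. Exactly the correct row and the correct column fire.

The fifth layer has a unit for each column $b$ and output index $l$. It is connected to column $b$ and to every row $a$ for which the item at address $(a,b)$ has $l$th bit $+1$. It fires if at least two of these units fire. Output $l$ is the disjunction of its $Q$ units.

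The new weights are 0 and $\pm1$, and the number of new hidden units is $2\ell+P+Q+Qe=O(\sqrt{N(d+e)})$. Q.E.D.

COROLLARY 1. *Let $N\ge(d+e)^{1+\varepsilon}$ patterns be chosen independently and uniformly, and let $d\to\infty$. With probability tending to one, the nets of Theorem 2 exist for every $F$, with*

$$G=O\big(\sqrt{N(d+e)}\big)\quad\text{if }N\le d^{O(1)},\qquad G=N^{1/2+o(1)}\sqrt{d+e}\quad\text{if }N=2^{o(d)}.$$

*Proof.* By Hoeffding's inequality, $\beta=\sqrt{6\ln N/d}$ bounds all overlaps with probability at least $1-1/N$. Then $h=O(1)$ in the first case and $h=o(\log N)$ in the second. Q.E.D.

Near orthogonality can be dropped if fewer errors are to be corrected.

THEOREM 3. *Fix $\eta\in(0,1)$. Let $S$ be any set of $N\ge(d+e)^2$ patterns at mutual Hamming distance at least $\Delta d>0$, and let $0\le\delta\le\Delta/20$. Conclusions* (a) *and* (b) *of Theorem 2 hold on the balls of radius $\delta d$ about the patterns, with*

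$$G=C\,\frac{\log N}{\Delta}\,N^{1/2+3\delta/\Delta}\sqrt{d+e}.$$

*Proof.* Append $d$ coordinates equal to 1 to every vector. These can be absorbed in the thresholds. Vectors originally at distance $td$ now have overlap $1-t\ge0$.

Put $k=\lceil\ln(2N)/\Delta\rceil$. Then $N(1-\Delta)^k\le1/2$, which gives (2). On the ball about $s_\nu$ we have $m_\nu\ge1-\delta$, and for $\mu\ne\nu$,

$$0\le\frac{m_\mu}{m_\nu}\le\frac{1-\Delta+\delta}{1-\delta}\le1-\frac\Delta2.$$

Therefore $\sum_{\mu\ne\nu}m_\mu^{2k}\le m_\nu^{2k}/2$, and we may take $\gamma=(1-\delta)^{2k}/2$. Since

$$\gamma^{-1}\le2\exp(3\delta k)\le CN^{3\delta/\Delta},$$

the value of $D$ required by Theorem 1 is $O(N^{9/10})$. That theorem, with $\varepsilon=1/20$, gives (a). Part (b) and the case of bounded $N$ are handled as before. Q.E.D.

## 4. LOWER BOUNDS BY COUNTING

The bounds of this section use known methods. The first adapts the counts of Baum (1988). The second is the isoperimetric argument of Bubeck and Sellke (2021), which von Berg *et al.* (2026) extend to classifiers. Here $n$ counts all units, including inputs and outputs.

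There are $2^{O(n)}$ shapes for a net of at most $n$ units. A unit with $p$ inputs has at most $2N^p$ behaviors on $N$ vectors (Cover, 1965). Such nets therefore compute $2^{O(n^2\log N)}$ functions on $S$.

Light nets compute only $2^{O(n^2)}$ functions, even on the whole hypercube. Indeed, there are $2^{O(W)}$ integer vectors of length $W\le n^2$ with mean square at most 4, and each threshold may be taken to be an integer of magnitude $O(n^2)$.

PROPOSITION 1. *Suppose that for every $F:S\to\{\pm1\}^e$, some net of at most $n$ units computes each $F(s_\mu)$ with at most $e/4$ errors. Then $n\ge c\sqrt{Ne/\log N}$. If the nets are light, then $n\ge c\sqrt{Ne}$. If they have one hidden layer of $G$ units, then $G\ge cNe/((d+e)\log N)$.*

*Proof.* The binary entropy of $1/4$ is less than $0.82$. One net thus serves for at most $2^{0.82Ne}$ of the $2^{Ne}$ functions. Compare this with the counts above. For one hidden layer, the count is $2^{O(G(d+e)\log N)}$. Q.E.D.

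PROPOSITION 2. *Fix $\delta>0$, and let $d$ be large. Choose $N\ge2$ patterns independently and uniformly. Label the first $\lfloor N/2\rfloor$ positive and the rest negative. With probability at least $1-\exp(-cNd)$, every light net that is correct on all the balls of radius $\delta d$ has $n\ge c\sqrt{Nd}$.*

*Proof.* A fixed net takes one of its two values on a set containing at least half the hypercube. Every pattern with the other label must be more than $\delta d$ from this set. By concentration of measure on the hypercube, each such pattern does so with probability at most $2\exp(-\delta^2d/2)$. The net therefore succeeds with probability at most $\exp(-cNd)$. Now sum over the $2^{O(n^2)}$ light nets. Q.E.D.

When $N\ge(d+e)^{1+\varepsilon}$, the inputs and outputs are a negligible part of $n$. Combining these propositions with Corollary 1 gives the following.

COROLLARY 2. *Fix $\alpha,\varepsilon\in(0,1)$ and $a>1$. Take $N$ random patterns, where $(d+e)^{1+\varepsilon}\le N\le d^a$. With probability tending to one as $d\to\infty$, the least number of hidden units with which light nets of any depth can store every $F$ exactly on the $\alpha$-basins is*

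$$\Theta\big(\sqrt{N(d+e)}\big).$$

*For dichotomies this order is attained with two hidden layers. When $e\ge d$, arbitrary real weights can save at most a factor $O(\sqrt{\log N})$, and a single hidden layer needs $\Omega(N/\log N)$ units.*

## 5. WEAKENED GENERAL POSITION

Baum (1988, Section 5 and Appendix A) proposed a different route to small two-hidden-layer nets. He conjectured that any $N$ vertices of a hypercube can be mapped by $O(\sqrt N)$ threshold units so that every $c\sqrt N$ of the images are linearly independent. His slicing construction would then supply the second layer. This section shows that the conjecture is false.

Let $U(N,r)$ be the least number of threshold units that suffices, for any $N$ vertices of a hypercube of any dimension, to make every $r$ of the images linearly independent.

THEOREM 4. *For $2\le r\le N$,*

$$\frac{c}{\log N}\,r^{2/3}N^{1/3}\le U(N,r)\le2^{C\sqrt{\log N}}\,r^{2/3}N^{1/3}.$$

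*In particular, $U(N,r)=N^{2/3+o(1)}$ when $r$ is proportional to $\sqrt N$.*

*Proof.* The upper bound is proved in Appendix A. For the lower bound, put $j=\lfloor\log_2r\rfloor$ and $M=\lfloor N/2^j\rfloor$. If $M^{2/3}<j$, the obvious bound $U\ge r$ suffices.

Otherwise let $d=\lceil M^{2/3}\rceil+j$. Choose $M$ independent uniformly random $j$-dimensional faces of the $d$-cube, and let $S$ be the union of their vertex sets. It has at most $N$ points. Adding points, in a larger cube if necessary, cannot make the task easier.

Say that a unit *cuts* a face if it is not constant on it. The images of a face cut by $t$ units span a space of dimension at most $t+1$. Each face must therefore be cut by at least $2^j-1\ge r/4$ units.

A fixed unit cuts a random face with probability at most $j/\sqrt{d-j}$. (For edges, this order is due to O'Neil, 1971.) To see this, reflect coordinates so that the weights are nonnegative. The probability of a cut is then the probability of firing on the top vertex minus that of firing on the bottom vertex. Both vertices have permutation invariant distributions. Their numbers of positive coordinates are $B+j$ and $B$, where $B$ is binomial with parameters $d-j$ and $1/2$. Their total variation distance is at most

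$$j\max_tP(B=t)\le j/\sqrt{d-j}\le jM^{-1/3}.$$

This estimate must be extended to units chosen after $S$. Given a unit that is not constant on $S$, take a shortest segment between the convex hulls of its two classes. The perpendicular bisector of this segment induces the same dichotomy. By Carathéodory's theorem, the bisector is determined by two lists of $d+1$ points of $S$.

Name each point by the number of its face and its position in that face. There are at most $N^{2d+2}$ choices of names for the two lists. Fix one choice and condition on the faces it mentions. The bisector, if defined, is now fixed, and the remaining faces are independent of it.

The number of remaining faces that it cuts is binomial with mean at most $jM^{2/3}$. For $t\ge6jM^{2/3}$, this number reaches $t$ with probability at most $2^{-t}$. Take

$$t=6jM^{2/3}+(2d+3)\log_2N.$$

A union bound gives a set $S$ on which every unit cuts at most $t+2d+2\le CM^{2/3}\log N$ faces. Since $Mr/4$ cuts are needed, there must be at least $crM^{1/3}/\log N$ units. Finally, $M\ge N/(2r)$. Q.E.D.

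When $r$ is proportional to $\sqrt N$, the counterexample has $d=O(N^{1/3})$. It thus lies in the range $d\ll\sqrt N$ that interested Baum. It rules out his proposed first layer, but does not rule out small two-hidden-layer nets built in other ways.

## 6. SUMMARY

Over the polynomial range of Corollary 2, a light multilayer perceptron with $n$ hidden units can hold order $n^2/d$ random patterns of $d$ bits as an associative memory, and no more. Its basins extend to any fixed fraction of the unique decoding radius. Two hidden layers suffice for a dichotomy, or for recalling a long item with an arbitrarily small fixed fraction of wrong bits. Their first layer is random and their middle weights are Hebbian. The construction depends on a bound for the norm of a Gram matrix. The linear independence that Baum sought would cost $N^{2/3+o(1)}$ units in the worst case.

Three questions are left open. Exact recall of long items uses five hidden layers, and I do not know whether two suffice. For unrestricted real weights, the bounds at $e\ge d$ differ by a factor $\sqrt{\log N}$. Finally, for an arbitrary code and a fixed ratio of errors to minimum distance, the exponent in Theorem 3 exceeds $1/2$, and I have no lower bound showing that it must.

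## APPENDIX A

This appendix proves the upper bound of Theorem 4. A *flat* is an affine subspace, possibly empty. On a finite set $S$, the indicator of a flat is half the difference of two threshold units. If the indicator is not constant, take a thin slice about a hyperplane that contains the flat and meets $S$ nowhere else, as in Baum (1988). For $\lambda\in\mathbb R^S$, write $\lambda(L)=\sum_{x\in S\cap L}\lambda_x$.

LEMMA 3. *Let $S$ consist of $N\ge2$ hypercube vertices, and let $1\le s\le N$. There is a random flat $L$ such that every $\lambda$ with at least $s$ nonzero entries satisfies*

$$P(\lambda(L)\ne0)\ge p_s:=2^{-C\sqrt{\log N}}(s/N)^{1/3}.$$

*Proof.* Sample $M=\lceil N/s\rceil$ points of $S$ independently and uniformly. With probability greater than $1/2$, the sample contains a point $a$ with $\lambda_a\ne0$.

Let $R=\lceil M^{2/3}\rceil$. Remove affinely independent blocks of $R$ sampled points for as long as possible. There are at most $M^{1/3}$ blocks, and the remaining points span a flat $L_0$ of dimension less than $R$. Use each of the following two procedures with probability $1/2$, returning the empty flat if the chosen procedure has nothing to act on.

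*First procedure.* Choose a block $I$ uniformly, and let $u=\lceil\sqrt{\log_2(2N)}\rceil$. Retain each point of $I$ with probability $2^{-u}$, and then retain each survivor with probability $1/2$. Let $L$ be the affine hull of the retained points.

Suppose that $a\in I$, and condition on retaining $a$, an event of probability $2^{-u-1}$. A point of the affine hull of $I$ belongs to $L$ exactly when all points at which it has nonzero barycentric coordinates are retained. Hence $\lambda(L)$ is a multilinear polynomial in the other retention indicators. It has at most $N$ monomials, and its constant term is $\lambda_a$.

With probability at least $1/2$, the first round kills all monomials of degree greater than $u$, because $N2^{-u^2}\le1/2$. A nonzero multilinear polynomial of degree at most $u$ is nonzero at a uniformly random Boolean point with probability at least $2^{-u}$. So if $a$ lies in some block, this procedure succeeds with probability at least $2^{-2u-2}M^{-1/3}$.

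*Second procedure.* Choose fewer than $R$ coordinates that determine the points of $L_0$, and rescale them to take values 0 and 1 on the hypercube. Give them independent weights $w_i$, uniform on $\{-K,\dots,K\}$, where $K=\lceil\log_2N\rceil$. By Hoeffding's inequality, there is an integer $T=O(\sqrt R\log^{3/2}N)$ such that, with probability at least $3/4$, every point of $S\cap L_0$ has $|w\cdot x|\le T$. Choose $b$ uniformly from $\{-T,\dots,T\}$, and let

$$L=L_0\cap\{w\cdot x=b\}.$$

Suppose that $a\in L_0$. Then

$$f(z)=\sum_{x\in S\cap L_0}\lambda_x\prod_iz_i^{x_i}$$

is a nonzero multilinear polynomial with at most $N$ terms.

A nonzero multilinear polynomial with $t$ terms vanishes at $z_i=2^{w_i}$ with probability at most $(\log_2t)/(2K+1)$. This standard fact follows by induction on the number of variables. Write the polynomial as $f_0+z_1f_1$. If one part is identically zero, apply the induction hypothesis to the other. Otherwise apply it to a part with at most $t/2$ terms. When that part is nonzero, at most one value of $z_1$ gives a root.

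Consequently $f$ is nonzero at this point with probability at least $1/2$. In that event, some level set of $w\cdot x$ in $L_0$ has a nonzero $\lambda$-sum. The procedure therefore succeeds with probability at least $1/(4(2T+1))$.

The point $a$ lies in a block or in $L_0$, and both success probabilities are at least $2^{-C\sqrt{\log N}}M^{-1/3}$. Q.E.D.

*Proof of the upper bound in Theorem 4.* For each power of two $s\le r$, draw $n_s=\lceil Cs\log N/p_s\rceil$ independent flats from Lemma 3. Fix $J\subset S$ with $s\le|J|<2s$. As these flats are drawn, follow the space of vectors $\lambda$ supported in $J$ that have $\lambda(L)=0$ for every flat so far.

As long as this space contains a vector with support exactly $J$, the next flat reduces its dimension with probability at least $p_s$. The dimension can fall fewer than $2s$ times. So the probability that such a vector survives is at most the probability of fewer than $2s$ successes in $n_s$ independent trials of probability $p_s$. For large $C$ this is at most $N^{-4s}$.

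There are at most $N^{2s}$ sets $J$ for each $s$, and $\sum_sN^{-2s}<1$. Hence some choice of flats leaves no nonzero $\lambda$ with support of size at most $r$.

Implement each flat by two units. A linear dependence among at most $r$ images would be such a $\lambda$, so none exists. The number of units is

$$2\sum_sn_s\le2^{C\sqrt{\log N}}r^{2/3}N^{1/3}.$$

Q.E.D.
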